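# The Dimension at Which the Dantzig Selector for Censored Linear Regression Can Break Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dicker and Zhao (2010) built a Dantzig selector on the Buckley–James equation and stated that, for a fixed number of relevant covariates, its squared error has order $\log p/n$ even when $p>n$. We construct a model in which the minimizer defining their estimator loses all but an arbitrarily small fraction of the signal once $p$ exceeds a constant multiple of $\sqrt{n/\log n}$. Below a smaller multiple, the stated rate holds. The model has one relevant covariate, a bounded isotropic design and arbitrarily light independent censoring. Its population equation is uniformly close to that of least squares on a ball containing the minimizer. The failure occurs because irrelevant covariates can move a single residual far to the right without violating the constraints. If the imputation is truncated at the $k$th largest residual, the critical dimension in this model becomes $e^{\Theta(k)}n/\gamma$ up to constant factors, where $\gamma$ is the tuning parameter. For $p\ge n$ and the usual tuning, $k$ of order $\log p$ is therefore necessary and sufficient. Sufficiency holds for a class of identified models with fixed sparsity, bounded censoring times and independent bounded noise covariates.

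KEY WORDS: Buckley–James imputation; Censored linear regression; Dantzig selector; Inconsistency; Phase transition; Tail truncation.

RUNNING TITLE: Breakdown of the Censored Dantzig Selector

## 1 Introduction

Regression with censored outcomes and many covariates is common in genomic studies, and estimating equations are often easier to obtain there than likelihoods. The Dantzig selector of Candès and Tao (2007) suits this situation. It returns the vector of least $\ell_1$ norm that nearly solves a given equation.

Li, Dicker and Zhao (2010), henceforth LDZ, applied this principle to the equation of Buckley and James (1979). Their Proposition 2 states a squared error bound of order $\log p/n$ for fixed sparsity and polynomially large $p$, under a restricted isometry condition on the information matrix. The journal version (Li, Dicker and Zhao, 2014) concentrates on adaptive selectors, and Salerno and Li (2022) review the method. General theory for selectors built on nonlinear equations (Belloni et al., 2018) combines identification by the population equation with uniform closeness of the sample equation to it.

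Uniform closeness is delicate here, because the imputation integrates an estimated survival curve over its right tail. In fixed dimension, Ritov (1990) and Lai and Ying (1991) dealt with this by truncating or downweighting the tail. LDZ use the unmodified equation. We know of no earlier result showing that truncation is necessary for the consistency of this selector, or determining how much is needed.

This paper answers both questions through one mechanism. Among many irrelevant covariates, a fixed fraction happen to be large for a given subject. Small negative coefficients on these covariates move that subject's residual by a fixed amount, while all other residuals barely change. The estimated survival curve acquires a long plateau, and *every* censored response is imputed at a larger value. This can cancel the score of a relevant covariate.

We make three contributions.

1. We show that, to first order, the sample equation differs from its population version by a single term proportional to the area under the extreme tail of the estimated curve.
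2. For identified models with fixed sparsity, bounded censoring times and independent bounded noise covariates, we show that truncation at the $k$th largest residual controls this term when $p\le ce^{ck}n/\gamma$.
3. We construct such a model in which the selector collapses when $p\ge e^{Kk}n/\gamma$. With $k=1$, the error bound of LDZ fails in this model for $p=n^\kappa$, for every $\kappa\ge1/2$.

The results concern the minimizer that defines the estimator, rather than the output of a particular algorithm.

Section 2 defines the selector and its population counterpart. Section 3 gives the expansion and the error bound. Section 4 gives the lower bound and the example, and Section 5 discusses their scope. Conditions and proofs are in the Appendix.

## 2 Censored Linear Regression and Truncated Buckley–James Estimation

Let

$$Y_i=X_i'\beta_0+\epsilon_i,\qquad Y_i^*=Y_i\wedge C_i,\qquad \delta_i=I(Y_i\le C_i),\tag{1}$$

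and suppose that we observe $n$ independent copies of $(X,Y^*,\delta)$. We write $X=(Z',W')'\in\mathbb R^p$, where $Z$ has fixed dimension $d$ and $W$ consists of irrelevant covariates. Correspondingly $\beta=(b,\theta)$ and $\beta_0=(b_0,0)$. We identify $b$ with $(b,0)$. Throughout,

$$h=\beta-\beta_0,\qquad a=\sqrt{\log(np)/n},\qquad \mathcal B=\{\beta:\|\beta\|_1\le R\},\qquad R=2\|\beta_0\|_1 .$$

The letters $c$ and $K$ denote positive constants that do not depend on $n,p,k$ or $\gamma$. Their values may change between occurrences.

The residuals $e_i(\beta)=Y_i^*-X_i'\beta$ give the Nelson–Aalen estimators

$$\hat\Lambda_\beta(t)=\sum_{i:\,e_i(\beta)\le t}\frac{\delta_i}{\#\{l:e_l(\beta)\ge e_i(\beta)\}},\qquad \hat S_\beta=\exp(-\hat\Lambda_\beta).\tag{2}$$

Let $\hat\tau=\hat\tau(\beta)$ be the $k$th largest residual, and define

$$U(\beta)=\sum_{i=1}^n(X_i-\bar X)\left\{e_i\wedge\hat\tau+(1-\delta_i)\int_{e_i\wedge\hat\tau}^{\hat\tau}\frac{\hat S_\beta(t)}{\hat S_\beta(e_i)}\,dt\right\}.\tag{3}$$

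The selector is

$$\text{minimize }\|\beta\|_1\quad\text{subject to }\|U(\beta)\|_\infty\le\gamma.\tag{4}$$

The case $k=1$ is program (7) of LDZ. They write the upper limit of integration as infinity, but $\hat S_\beta$ never vanishes, so we follow the usual convention of stopping at the largest residual. Because $U$ is discontinuous, we let $\hat\beta$ be any feasible point whose norm is within $O(1/n)$ of the infimum. By taking limits, our conclusions also cover minimizers over the closure of the feasible set.

Let $S$ and $\lambda$ be the survival and hazard functions of $\epsilon$. Put $y_\beta(t)=P\{e(\beta)>t\}$, and let $\tau_\beta$ be the upper endpoint of the distribution of $e(\beta)$. The population version of (2) is

$$\lambda_\beta(t)=E\{\lambda(t+h'X)\mid e(\beta)>t\},\qquad \Lambda_\beta(t)=\int_{-\infty}^t\lambda_\beta,\qquad S_\beta=\exp(-\Lambda_\beta).\tag{5}$$

Writing $e=e(\beta)$, define for $t\le\tau_\beta$

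$$u(\beta,t)=\operatorname{Cov}\left\{X,\ e\wedge t+(1-\delta)\int_{e\wedge t}^t\frac{S_\beta(x)}{S_\beta(e)}\,dx\right\}.\tag{6}$$

Then $u(\beta)=u(\beta,\tau_\beta)$ is the population Buckley–James function. We also need

$$v(\beta)=\operatorname{Cov}\{X,\ (1-\delta)/S_\beta(e)\}.\tag{7}$$

This is the direction in which $u(\beta)$ moves when the mass remaining at $\tau_\beta$ is shifted to the right.

## 3 An Expansion of the Estimating Function and an Error Bound

Conditions 1–3 of Appendix A.0 require bounded covariates, independent noise covariates, a regular error distribution and bounded censoring times. Condition 4 requires the population equation to identify $\beta_0$ on $\mathcal B$.

Choose $t_\beta$ so that $y_\beta(t_\beta)=\nu$, where $\nu=a^{1/4}+k/n$.

**Proposition 1** *Assume Conditions 1–3, $a\to0$ and $k=o(n)$. There is a sequence $\zeta_n\to0$ such that, with probability tending to 1, every $\beta\in\mathcal B$ satisfies $\hat\tau(\beta)\ge t_\beta$ and*

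$$\left\|n^{-1}U(\beta)-u(\beta,t_\beta)-D(\beta)v(\beta)\right\|_\infty\le K\left(a+\sqrt{a\|h\|_1}\right)+\zeta_n\|h\|_1,\tag{8}$$

*where $D(\beta)=\int_{t_\beta}^{\hat\tau(\beta)}\hat S_\beta(t)\,dt$.*

Both $u(\beta_0,\cdot)$ and $v(\beta_0)$ vanish. Thus the tail is harmless at $\beta_0$, which is feasible once $\gamma$ is a large multiple of $na$. Elsewhere, a few residuals can make $D(\beta)$ of order one.

From now on we consider

$$A\sqrt{n\log(np)}\le\gamma=o(n/\log n),\qquad 1\le k=o(n).\tag{9}$$

**Proposition 2** *(error bound) Assume Conditions 1–4. There are constants $A,c,K$ such that, if (9) holds and $p\le ce^{ck}n/\gamma$, then*

$$P\left(\|\hat\beta-\beta_0\|_2\le\|\hat\beta-\beta_0\|_1\le K\gamma/n\right)\to1.$$

The restriction on $p$ has a simple meaning. The constraints force $\|\theta\|_2^2=O(\gamma/n)$, so moving a residual by a fixed amount takes at least order $n/\gamma$ covariates. Only a fraction of the covariates that is exponentially small in $k$ can push $k$ subjects in the same direction.

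## 4 Breakdown of the Dantzig Selector

### 4.1 A Criterion for Inconsistency

The next result shows that such a displacement can make a wrong coefficient feasible. A subscript 1 on $U,u$ or $v$ denotes the first coordinate.

**Proposition 3** *(lower bound) Assume Conditions 1–3 with $d=1$. Suppose that $Z$ takes finitely many values and that $C$ is independent of $Z$. Let $0<b_1<b_2$ and $\rho>0$ satisfy $b_2+\rho<b_0$, and suppose that*

$$v_1(b_1)v_1(b_2)<0,\qquad \rho\operatorname{ess\,sup}W_1>\max_{b\in\{b_1,b_2\}}\frac{|u_1(b)|}{S_b(\tau_b)|v_1(b)|}.\tag{10}$$

*There are constants $A,K$ such that, if (9) holds and $p\ge e^{Kk}n/\gamma$, then with probability tending to 1 problem (4) has a feasible point of $\ell_1$ norm at most $b_2+\rho$. In particular, $\hat\beta$ is inconsistent.*

### 4.2 An Example with Matching Thresholds

Condition (10) asks for a sign change in $v_1$. It does not ask for a second root of $u$, and it is compatible with a nearly ideal population equation.

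**Proposition 4** *For every $\eta\in(0,1)$ there is a model with $d=1$ that satisfies Conditions 1–4 and has the following properties.*

*(a) The covariates are independent and have unit variance. The censoring time is independent of $(X,\epsilon)$, and $P(\delta=0)\le\eta$. The error density is infinitely differentiable and has finite Fisher information.*

*(b) For every $p$ and every $\beta\in\mathcal B$,*
$$\|u(\beta)+(\beta-\beta_0)\|_2\le\eta\|\beta-\beta_0\|_2 .$$

*(c) If $\log p=o(n)$, the restricted isometry and orthogonality constants of the information matrix (23) of LDZ satisfy $\delta_2\ge1-\eta-o_p(1)$ and $\theta_{1,2}=o_p(1)$.*

*(d) There are constants $c,K$ such that, whenever (9) holds with $A=1/3$,*
$$p\le ce^{ck}\,n/\gamma\quad\Longrightarrow\quad P\left(\|\hat\beta-\beta_0\|_2\le K\gamma/n\right)\to1,$$
$$p\ge e^{Kk}\,n/\gamma\quad\Longrightarrow\quad P\left(\|\hat\beta\|_1\le\eta\|\beta_0\|_1\right)\to1.$$

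The model does not change with $n$, except that noise covariates are added. We call the second conclusion in (d) *collapse*. It implies $\|\hat\beta-\beta_0\|_2\ge(1-\eta)\|\beta_0\|_2$.

**Corollary 1** *In the model of Proposition 4, use the tuning of LDZ, $\gamma=\sqrt{n(1+\alpha)\log p}$ with any fixed $\alpha>0$. Suppose that $p\ge n^{1/8}$ and $\log p=o(n/\log^2n)$.*

*(i) For $k=1$, the squared error is $O_p(\log p/n)$ if $p\le c\sqrt{n/\log n}$, and the selector collapses if $p\ge K\sqrt{n/\log n}$.*

*(ii) For $p\ge n$, the squared error is $O_p(\log p/n)$ if $K\log p\le k=o(n)$, and the selector collapses if $k\le c\log p$.*

We add two remarks. First, the example has the features used in the argument of LDZ: bounded covariates, a smooth light-tailed error density, a bounded censoring density, a well separated population root on $\mathcal B$, and $\theta_{1,2}<\delta_2$. The step that fails is their uniform approximation (21), which is taken from fixed-dimensional theory. Our proof finds a point of $\mathcal B$ at which $n^{-1}U_1$ and $u_1$ have opposite signs, with both bounded away from zero.

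Second, an example within Conditions 1–4 must have an error hazard that decreases somewhere. If $\lambda$ is nondecreasing, formula (13) below gives $h'v(\beta)\le0$. The last step of Appendix A.5 then needs no bound on $D(\beta)$, and the restriction $p\le ce^{ck}n/\gamma$ can be dropped.

## 5 Discussion

Without truncation, sparsity does not protect the selector beyond dimension $\sqrt{n/\log n}$. No stronger restricted isometry condition can extend this range, since the information matrix in the example is asymptotically diagonal. In the setting of Proposition 2, the remedy is to cap order $\log p$ residuals.

The lower bound is asymptotic, and we have not optimized its constants. It concerns the minimizer in (4), which is the object of the error bound of LDZ. Their algorithm alternates imputation with linear programming and need not find that minimizer. Their oracle results for fixed $p$ are unaffected.

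It remains open whether truncation of order $\log p$ suffices for arbitrary correlated designs or for growing sparsity.

## Reference

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C. and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika*, 66, 429–436.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.*, 35, 2313–2351.

Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified Buckley–James estimator for regression analysis with censored data. *Ann. Statist.*, 19, 1370–1402.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Y., Dicker, L. and Zhao, S. D. (2010). A new class of Dantzig selectors for censored linear regression models. Harvard University Biostatistics Working Paper 102.

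Li, Y., Dicker, L. and Zhao, S. D. (2014). The Dantzig selector for censored linear regression models. *Statistica Sinica*, 24, 251–268.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 335–343.

Ritov, Y. (1990). Estimation in a linear regression model with censored data. *Ann. Statist.*, 18, 303–328.

Salerno, S. and Li, Y. (2022). High-dimensional survival analysis: methods and applications. arXiv:2205.02948.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix

### A.0: Regularity Conditions and Preliminaries

1. The vector $b_0\ne0$ and the law of $(Z,\epsilon,C)$ are fixed, and $\epsilon$ is independent of $(Z,C)$. The coordinates of $W$ are iid from a fixed law with mean zero and positive variance, and are independent of $(Z,\epsilon,C)$. Also $\|X\|_\infty\le B$ for some $B\ge1$.
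2. The error has a bounded Lipschitz density, $Ee^{c|\epsilon|}<\infty$ for some $c>0$, and $S(t)>0$ for all $t$.
3. The variable $C$ is bounded and has a bounded conditional density given $Z$. Moreover $P(\delta=1)>0$, and $y_{\beta_0}(\tau_{\beta_0}-s)\ge cs^K$ for $0<s\le1$.
4. There are $\kappa_0,y_*>0$ such that $-h'u(\beta,t)\ge\kappa_0\|h\|_2^2$ for all $p$, all $\beta\in\mathcal B$, and all $t\le\tau_\beta$ with $y_\beta(t)\le y_*$.

Write $\mathbb P_n$ for the sample average. Besides the inequalities of Hoeffding and Bernstein, we use four standard facts.

* **(F1)** For a class of functions bounded by $M$, $\sup_g|(\mathbb P_n-P)g|$ exceeds its mean by $Mx$ with probability at most $e^{-nx^2/2}$ (McDiarmid, 1989).
* **(F2)** If $\psi(o,x)$ is $L$-Lipschitz in $x$ and $\psi(o,0)=0$ for each observation $o$, then
$$E\sup_{\|h\|_1\le r}|(\mathbb P_n-P)\psi(\cdot,h'X)|\le4LBr\sqrt{2\log(2p)/n}.$$
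This follows from symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12).
* **(F3)** For a bounded function times the indicators of half-spaces in fixed dimension, the expected supremum of $|\mathbb P_n-P|$ is at most $Kn^{-1/2}$. The constant depends only on the bound and the dimension (van der Vaart and Wellner, 1996, Theorem 2.14.1).
* **(F4)** Convolutions of log-concave densities are log-concave and have log-concave survival functions (Prékopa, 1973).

Put $T=\operatorname{ess\,sup}|C|+BR+1$ and $r=\|h\|_1$. Since $S>0$, we have $\tau_\beta=\operatorname{ess\,sup}(C-\beta'X)$. The observations lie in the support of their law almost surely, so $e_i(\beta)\le\tau_\beta$ simultaneously for all $i$ and $\beta$.

On $\mathcal B$, all residuals are below $T$, all censored residuals are above $-T$, and $y_\beta(-T)\ge c$. Given $X$, the residual has a density bounded by $K$. The hazard $\lambda$ is bounded and Lipschitz on each half-line bounded above. Since $S_\beta(-T)=y_\beta(-T)$, it follows that $S_\beta(\tau_\beta)\ge c$.

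Define

$$\Psi_\beta(t)=E\left[(X-EX)\frac{I(e>t\text{ or }\delta=0)}{S_\beta(e\wedge t)}\right],\tag{11}$$

and define $\hat\Psi_\beta$ in the same way using $\mathbb P_n$, $\bar X$ and $\hat S_\beta$. Fubini's theorem gives

$$n^{-1}U(\beta)=\int_{-\infty}^{\hat\tau}\hat S_\beta\hat\Psi_\beta,\qquad u(\beta,t)=\int_{-\infty}^tS_\beta\Psi_\beta.\tag{12}$$

Also $v(\beta)=\Psi_\beta(\tau_\beta)$.

As $t$ increases, the ratio in (11) grows at relative rate $\lambda_\beta(t)$ while the subject is at risk. It drops to zero at a failure and stays fixed after censoring. Hence

$$\Psi_\beta(t)=-\int_{-\infty}^t\frac{y_\beta(s)}{S_\beta(s)}\operatorname{Cov}\{X,\lambda(s+h'X)\mid e>s\}\,ds.\tag{13}$$

Use $\Psi_\beta(-T)=\operatorname{Cov}\{X,S(-T+h'X)\}/y_\beta(-T)$, together with (13) on $[-T,\tau_\beta]$. For $-T\le t\le t'\le\tau_\beta$ this gives

$$\|\Psi_\beta(t)\|_\infty\le Kr,\qquad \|\Psi_\beta(t')-\Psi_\beta(t)\|_\infty\le Kr\,y_\beta(t).\tag{14}$$

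Finally, let $\ell(x)=(x+T)\wedge0$. Lemmas 1–3 assume Conditions 1–3 and $a\to0$.

### A.1: Lemma 1 and the Proof

**Lemma 1** *Set $X_0=1$ and $\Delta=K(a+\sqrt{ar})$, with $K$ large. With probability tending to 1, for all $\beta\in\mathcal B$, $t\in\mathbb R$, $0\le j\le p$ and $\xi\in\{1,\delta,1-\delta\}$,*

$$|(\mathbb P_n-P)X_j\xi I\{e(\beta)>t\}|\le\Delta,\qquad |(\mathbb P_n-P)X_j\ell\{e(\beta)\}|\le Ka.$$

*The first bound also holds with $\ge$ in place of $>$.*

Proof: Consider the $O(\log n)$ radii $\bar r=a,2a,4a,\ldots$, stopping once $\bar r\ge2R$. For each, put $w=\sqrt{a\bar r}\ge a$ and $\phi_t(x)=1\wedge\{(x-t)_+/w\}$. Treat the positive and negative parts $X_j^\pm$ separately.

Fix $t,j$ and $\xi$. Subtract the value at $h=0$, and apply (F2) and then (F1). With probability at least $1-(np)^{-5}$,

$$\sup_{\|h\|_1\le\bar r}\left|(\mathbb P_n-P)X_j^\pm\xi\,\phi_t\{e(\beta_0)-h'X\}\right|\le K(a+a\bar r/w)\le Kw.$$

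Take a union bound over $j,\xi,\bar r$, the two signs, and the $O(n^2)$ points of $w\mathbb Z\cap[-n-2w,T+2w]$.

If $t'\le t<t'+w$, then $\phi_{t'-w}(x)\ge I(x>t)\ge\phi_{t'+w}(x)$. The corresponding expectations differ by at most $Kw$, by the density bound. Choosing the smallest $\bar r\ge r$ proves the first claim for $t\in[-n,T]$.

The case $t>T$ is trivial. For $t<-n$, Condition 2 shows that $P\{\inf_{\mathcal B}e(\beta)\le-n\}$ is exponentially small, so the bound at $-n$ extends to $t$. Taking limits gives the version with $\ge$.

For the second claim, apply Bernstein's inequality at $h=0$, where $\ell\{e(\beta_0)\}=\ell(\epsilon)$. The increment from $h=0$ is bounded and Lipschitz in $h'X$, so (F1), (F2) and a union bound over $j$ apply to it. □

### A.2: Lemma 2 and the Proof

**Lemma 2** *On the event of Lemma 1, for large $n$, all $\beta\in\mathcal B$ and all $-T\le t<\tau_\beta$,*

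$$|\hat S_\beta(t)-S_\beta(t)|\le\frac{K\Delta}{y_\beta(t)},\qquad \hat S_\beta(t)\|\hat\Psi_\beta(t)-\Psi_\beta(t)\|_\infty\le K\Delta\left\{1+\log\frac1{y_\beta(t)\vee\Delta}\right\}.$$

Proof: We drop the subscript $\beta$. Put $y_n(s)=\mathbb P_nI(e\ge s)$, $N_n(s)=\mathbb P_n\delta I(e\le s)$ and $N(s)=E\delta I(e\le s)$, so that $dN=y\,d\Lambda$.

Suppose first that $y(t)\ge2\Delta$. Then $y_n\ge y/2$ up to $t$, and

$$\hat\Lambda(t)-\Lambda(t)=\int_{-\infty}^t\frac{d(N_n-N)}{y_n}+\int_{-\infty}^t\frac{y-y_n}{y_n}\,d\Lambda.$$

The first term is $O\{\Delta/y(t)\}$ by integration by parts, because $1/y_n$ is monotone. So is the second, because $\Lambda\le K$. This proves the first claim, and also gives $|1/\hat S(s)-1/S(s)|\le K\Delta/y(s)$ for $s\le t$.

Replacing $\hat S$ by $S$ in $\hat\Psi(t)$ therefore costs at most $K\Delta\,\mathbb P_n\{1/y(e\wedge t)\}$. The function $1/y(\cdot\wedge t)$ is monotone, and $y(e)$ is uniformly distributed. Lemma 1 thus gives

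$$\mathbb P_n\{1/y(e\wedge t)\}\le1+\log\{1/y(t)\}+\Delta/y(t).$$

Next replace $\bar X$ by $EX$ and $\mathbb P_n$ by $P$. This costs $K\Delta$, since for each value of $\delta$ the ratio in (11) is bounded and monotone in $e$.

Now suppose that $y(t)<2\Delta$. The first claim is trivial. Choose $t_*\in(-T,t)$ with $y(t_*)=2\Delta$. Only subjects with $e_i>t_*$ contribute to $\hat S(t)\{\hat\Psi(t)-\hat\Psi(t_*)\}$. Each contributes at most $2B/n$ in every coordinate, and there are at most $3n\Delta$ of them. By (14), $\|\Psi(t)-\Psi(t_*)\|_\infty\le K\Delta$. The bound at $t_*$ completes the proof. □

### A.3: Lemma 3 and the Proof

Let $\mathcal G$ be the set of pairs $(g_0,g_1)$ such that each $g_l-\ell$ is nondecreasing with values in $[-T,T]$. When $\hat\tau\ge-T$, the expression in braces in (3) equals $g_{\delta_i}(e_i)$ for a random pair in $\mathcal G$. Indeed, take $g_1(x)=x\wedge\hat\tau$ and

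$$g_0(x)=\hat\tau-\int_{x\wedge\hat\tau}^{\hat\tau}\{1-\hat S_\beta(t)/\hat S_\beta(x)\}\,dt\qquad(x\ge-T),$$

extended with slope one to the left of $-T$.

Let $U_W$ denote the coordinates of $U$ belonging to $W$. Lemma 1 gives $\|\bar W\|_\infty\le Ka$ and $|\mathbb P_ng_\delta(e)|\le K$. Therefore

$$\|n^{-1}U_W(\beta)-\mathbb P_nWg_\delta\{e(\beta)\}\|_\infty\le Ka.\tag{15}$$

**Lemma 3** *For each nonrandom $\theta$, with probability tending to 1 uniformly in $\theta$,*

$$\sup_{b:\,(b,\theta)\in\mathcal B}\ \sup_{(g_0,g_1)\in\mathcal G}\|\mathbb P_nWg_\delta\{e(b,\theta)\}\|_\infty\le K(a+\|\theta\|_\infty).$$

Proof: Each $g_l-\ell$ is a constant plus a mixture of indicators of half-lines, with total weight at most $2T$. It therefore suffices to treat $W_j\ell(e)$ and $W_j\xi I(e>t)$.

For fixed $\theta$, the sets $\{e>t\}$ are half-spaces in $(Y^*-\theta'W,Z)$. Facts (F3) and (F1), with a union bound over $j$, bound their empirical deviations by $Ka$. Lemma 1 does the same for $W_j\ell(e)$.

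Each expectation becomes zero if $e$ is replaced by $e+\theta_jW_j$, because $W_j$ has mean zero and is independent of $(\delta,e+\theta_jW_j)$. By the density bound and the Lipschitz property of $\ell$, this replacement changes the expectation by at most $K|\theta_j|$. □

### A.4: Proof of Proposition 1

Uniformly on $\mathcal B$ we have $\Delta\le K\sqrt a=o(a^{1/4})$. Hence $\mathbb P_nI(e>t_\beta)\ge k/n$, and $\hat\tau\ge t_\beta>-T$ for large $n$.

In (12), the empirical integral up to $-T$ is $\mathbb P_n(X-\bar X)\ell(e)$. By Lemma 1, it differs from its population version by at most $Ka$.

On $[-T,\hat\tau]$, replace $\hat\Psi_\beta$ by $\Psi_\beta$. We have $y_\beta(t)\ge y_{\beta_0}(t+Br)$ and $\hat\tau\le\tau_{\beta_0}+Br$. Splitting the integral at $\tau_{\beta_0}-Br$ and using Condition 3 gives

$$\int_{-T}^{\hat\tau}\left\{1+\log\frac1{y_\beta(t)\vee\Delta}\right\}dt\le K+2Br\log(1/\Delta).$$

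By Lemma 2, the replacement costs at most $K\Delta+Kr\Delta\log(1/\Delta)$. The second term is $o(1)r$, uniformly on $\mathcal B$.

On $[-T,t_\beta]$, now replace $\hat S_\beta$ by $S_\beta$. By Lemma 2 and (14), this costs $Kr\Delta/\nu=o(1)r$. On $[t_\beta,\hat\tau]$, replace $\Psi_\beta(t)$ by $v(\beta)$. By (14), this costs $Kr\nu=o(1)r$. Adding the errors proves (8). □

### A.5: Proof of Proposition 2

By Proposition 1 and (14), $\beta_0$ is feasible with probability tending to 1 when $A$ is large. Thus $\hat\beta\in\mathcal B$. Write $\beta=(b,\theta)$ for $\hat\beta$.

*Step 1: a lower bound on $t_\beta$.* Fix $s>0$. The function $b\mapsto y_b(\tau_b-s)$ is positive and continuous, so it is bounded away from zero on $\{\|b\|_1\le R\}$. Cantelli's inequality gives $P(\theta'W\le s)\ge s^2/(s^2+B^2R^2)$. By independence, $y_\beta(\tau_b-2s)$ is bounded away from zero uniformly on $\mathcal B$. Consequently, for large $n$,

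$$\hat\tau\ge t_\beta\ge\tau_b-2s.\tag{16}$$

*Step 2: the noise coefficients are small in $\ell_2$.* Fix $s_0>0$ such that the event $\mathcal E=\{Y\le C-3s_0\}$ has positive probability. By (16), a subject in $\mathcal E$ has $\delta=1$ and $e(b)\le\hat\tau-s_0$.

Let $(g_0,g_1)$ be the imputation pair at $\beta$, and put $V=\theta'W$. These functions are nondecreasing, $g_1(x)=x\wedge\hat\tau$, and $|V|\le BR$. Hence

$$V\,[g_\delta\{e(b)\}-g_\delta\{e(b)-V\}]\ge I(\mathcal E)\min(V^2,s_0|V|)\ge cI(\mathcal E)V^2.$$

Average over the sample. Lemma 3, applied with $\theta=0$, gives $|\mathbb P_nVg_\delta\{e(b)\}|\le Ka$. Feasibility and (15) give $|\mathbb P_nVg_\delta\{e(\beta)\}|\le K\gamma/n$.

On the other hand, Hoeffding's inequality applied to the entries of $\mathbb P_nI(\mathcal E)WW'$ yields

$$\mathbb P_nI(\mathcal E)V^2\ge P(\mathcal E)\operatorname{Var}(W_1)\|\theta\|_2^2-KaR^2.$$

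It follows that

$$\|\theta\|_2^2\le K_1\gamma/n.\tag{17}$$

*Step 3: fewer than $k$ residuals can be displaced.* Let $s>0$ be a small constant, fixed in Step 4. For a set $\mathcal I$ of $k$ subjects, let $\bar W_{\mathcal I}$ be their average noise vector. Call coordinate $j$ *large* for $\mathcal I$ if $|\bar W_{\mathcal I,j}|>s/(2R)$.

For fixed $\mathcal I$, coordinates are large independently, each with probability at most $2e^{-2c_1k}$, where $c_1=s^2/(16B^2R^2)$. Put $c_2=s^2/(4B^2K_1)$ and $m=\lceil c_2n/\gamma\rceil$. Take $c=\min(c_1,c_2/6)$ in the hypothesis on $p$. The probability that some $\mathcal I$ has at least $m$ large coordinates is at most

$$n^k\left(\frac{6p\,e^{-2c_1k}}m\right)^m\le\exp\{-k(c_1m-\log n)\}.$$

This tends to zero, because $n/\gamma\gg\log n$.

Outside that event, (17) gives, for every $\mathcal I$,

$$|\theta'\bar W_{\mathcal I}|\le s/2+B\sqrt{c_2n/\gamma}\,\|\theta\|_2\le s.$$

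If $\hat\tau>\tau_b+s$, then $k$ subjects have $-\theta'W_i>s$, which contradicts this bound. Together with (16), we obtain $D(\beta)\le3s$.

*Step 4: the rate.* We use the cone argument of Candès and Tao (2007). Since $\|\beta\|_1\le\|\beta_0\|_1+O(1/n)$, we have $r\le2\sqrt d\|h\|_2+O(1/n)$. Either $r=O(1/n)$, which suffices, or $\|h\|_2^2\ge r^2/(16d)$.

In the latter case, take the inner product of the vector in (8) with $h$. Feasibility, Condition 4 and (14) give

$$\frac{\kappa_0r^2}{16d}\le\frac{r\gamma}n+Ksr^2+Kr(a+\sqrt{ar})+\zeta_nr^2,$$

where $K$ does not depend on $s$. Choose $s$ so that $Ks\le\kappa_0/(32d)$. Then $r\le K(\gamma/n+a)\le K\gamma/n$. □

### A.6: Proof of Proposition 3

Let $z_1<z_2$ be the two smallest values of $Z$, and let $\bar c=\operatorname{ess\,sup}C$. For $b>0$ we have $\tau_b=\bar c-bz_1$.

Choose $0<B_0<\operatorname{ess\,sup}W_1$ and $s\in(0,1)$ so that $3s<b_1(z_2-z_1)$ and $\rho B_0-3s$ exceeds the maximum in (10). Put $\pi=P(W_1\ge B_0)>0$. All statements about the sample below hold with probability tending to 1.

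*Step 1: displacing $k$ subjects.* Let $\mathcal I$ consist of the first $k$ subjects with $Z=z_1$ and $Y^*\ge\bar c-s$. They exist because this event has positive probability and $k=o(n)$. On the exceptional event, take the first $k$ subjects. Set

$$J=\{j:W_{ij}\ge B_0\text{ for all }i\in\mathcal I\},\qquad \theta_j=-\frac{\rho}{|J|}I(j\in J).$$

The size $|J|$ is binomial with parameters $p-1$ and $\pi^k$. Given any constant $M$, a large enough $K$ in $p\ge e^{Kk}n/\gamma$ ensures that

$$|J|\ge Mn/\gamma\gg\log n.\tag{18}$$

Form an *auxiliary sample* by replacing $W_i$, $i\in\mathcal I$, with fresh independent copies. Since $\mathcal I$ is independent of all the $W_i$, the auxiliary sample is iid from the model and independent of $\theta$.

For an independent copy $W$ and each fixed $s'>0$, Hoeffding's inequality and (18) give

$$P(|\theta'W|>s'\mid\theta)\le n^{-2}\tag{19}$$

for large $n$. Thus $\max_{i\notin\mathcal I}|\theta'W_i|=o_p(1)$. For all $b\in[b_1,b_2]$, we conclude that

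$$e_i(b,\theta)\ge\tau_b+\rho B_0-s\quad(i\in\mathcal I),\qquad e_i(b,\theta)\le\tau_b+s\quad(i\notin\mathcal I).\tag{20}$$

In particular, $\mathcal I$ carries the $k$ largest residuals.

*Step 2: the first score changes sign.* Fix $b\in\{b_1,b_2\}$ and put $\beta=(b,\theta)$. In population quantities, $\theta$ is regarded as fixed.

Since $\nu\to0$ and $\nu>n^{-2}$, (19) implies $t_\beta\to\tau_b$. Bounded convergence in (5) and (11) gives $S_\beta(t)\to S_b(t)$ and $\Psi_{\beta,1}(t)\to\Psi_{b,1}(t)$ for each $t<\tau_b$. By (14), letting $t\uparrow\tau_b$, we get $v_1(\beta)\to v_1(b)$. Likewise,

$$u_1(\beta,t_\beta)=\operatorname{Cov}[Z,\ell\{e(\beta)\}]+\int_{-T}^{t_\beta}S_\beta\Psi_{\beta,1}\ \longrightarrow\ u_1(b).$$

Let $\tilde\Lambda$ be the estimator (2) at $\beta$, computed from the auxiliary sample. Below $\hat\tau$, every failure of the original sample is also a failure of the auxiliary sample. Its original risk set is at least as large, because it contains all of $\mathcal I$. Hence $\hat\Lambda_\beta(t)\le\tilde\Lambda(\infty)$ for $t<\hat\tau$.

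Fix a small $s'>0$. Lemma 2 gives $\tilde\Lambda(\tau_b-s')\le\Lambda_b(\tau_b)+o_p(1)$. Given $\theta$ and the auxiliary covariates, each auxiliary subject at risk has failure intensity $\lambda(t+h'X)\le K$. Taking the expectation of the compensator gives

$$E\{\tilde\Lambda(\tau_b+s')-\tilde\Lambda(\tau_b-s')\}\le2Ks'.$$

By (19), no auxiliary residual exceeds $\tau_b+s'$. Since $s'$ is arbitrary, Markov's inequality yields $\tilde\Lambda(\infty)\le\Lambda_b(\tau_b)+o_p(1)$. Together with (20), this shows that

$$D(\beta)\ge(\rho B_0-s)S_b(\tau_b)-o_p(1).$$

Proposition 1 now implies that $U_1(b,\theta)$ has the sign of $v_1(b)$. By (10), the signs at $b_1$ and $b_2$ are opposite.

*Step 3: its jumps are bounded.* As $b$ varies in $[b_1,b_2]$, the function $U_1(b,\theta)$ is continuous except where two residuals meet. Given the covariates, the responses are independent and have densities. So, almost surely, at most one pair meets at any $b$, for each of the finitely many possible sets $J$.

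Subjects with equal $Z$ never meet. By (20), subjects in $\mathcal I$ meet no one else. Every meeting thus involves a subject with $Z\ge z_2$, and occurs below $\tau_b-3s+o_p(1)$. All subjects with $Z=z_1$ and $Y^*\ge\bar c-s$ are still at risk there, and they number at least $cn$.

Only two terms of (2) can change at such a meeting, and each is at most $1/(cn)$. Every integral in (3) has length at most $2T$. Hence each imputed residual differs from its one-sided limits by $O(1/n)$, and $U_1$ differs from its one-sided limits by $O(1)$.

By Step 2, there is therefore some $b^*\in[b_1,b_2]$ with $|U_1(b^*,\theta)|\le K\le\gamma$.

*Step 4: the remaining constraints.* Apply Lemma 3 to the auxiliary sample, conditionally on $\theta$. Its bound is uniform in $b$ and over $\mathcal G$, so it covers $b^*$ and the imputation pair of the original sample.

Restoring the $k$ original noise vectors changes the averages by $O(k/n)$, since these subjects have residuals in $[-T,T]$ in both samples. The hypothesis on $p$ gives $k/n\le\log p/n\le a$. By (15) and (18),

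$$\|U_W(b^*,\theta)\|_\infty\le K_2n(a+\rho/|J|)\le K_2(1/A+\rho/M)\gamma,$$

where $K_2$ does not depend on $A$ or $M$. For large $A$ and $M$, the point $(b^*,\theta)$ is feasible. Its $\ell_1$ norm is at most $b_2+\rho$. □

### A.7: Proof of Proposition 4

We first build a model in which $v_1$ changes sign. We then add a large group of early failures, which makes $u$ nearly linear and preserves the signs of $v_1$.

The first step uses the known fact that a pooled product-limit curve can leave the range of its subgroup curves; see, for example, Bladt et al. (2026, Appendix B).

*Step 1: the base model.* Put $\rho=\eta/4$ and $b_0=1$, so that $R=2$. Let $Z$ take the values $-1,0,\rho$ with probabilities $1/4,1/2,1/4$. Its variance is $\sigma^2=(3+2\rho+3\rho^2)/16\le1/4$.

For small $w>0$, let $\varphi_w$ be an infinitely differentiable probability density supported on $[-w,w]$. Give the error the hazard

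$$\lambda(t)=(\log2)\varphi_w(t)+w\int_{-\infty}^t\varphi_w.$$

Let $C$ be an equal mixture of the uniform distributions on $[\rho^2/2-w,\rho^2/2+w]$ and $[8,9]$, independent of everything else. We have

$$S_b(\tau_b)v_1(b)=\operatorname{Cov}(Z,q_Z),\qquad q_z=E\{(1-\delta)S_b(\tau_b)/S_b(e)\mid Z=z\}.$$

We evaluate this as $w\to0$. On the residual scale, group $z$ has a failure window around $F_z=(1-b)z$ and a censoring window around $G_z=\rho^2/2-bz$. In the limit, each window removes half of the group's remaining mass.

For the two values of $b$ below, the six windows are disjoint when $w$ is small. Across a failure window there is no censoring, so $S_b$ is multiplied by the fraction of the total risk set that survives. Outside the failure windows, the cumulative hazard up to $\tau_b$ is $O(w)$. A quarter of each group reaches the final censoring period, and contributes $1/4$ to the limit of $q_z$.

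For $b_2=\rho$, the order is

$$F_{-1}<G_\rho<F_0<G_0<F_\rho<G_{-1}.$$

At $F_0$, mass $1/4$ fails out of $3/4$. At $F_\rho$, mass $1/16$ fails out of $3/8$. The limits are therefore

$$q_{-1}=\frac12,\qquad q_0=\frac14+\frac14\cdot\frac56=\frac{11}{24},\qquad q_\rho=\frac14+\frac12\cdot\frac23\cdot\frac56=\frac{19}{36}.$$

Their weighted mean is $35/72$, and $\operatorname{Cov}(Z,q_Z)\to-(1-3\rho)/288<0$.

For $b_1=\rho/4$, the order is

$$F_{-1}<F_0<G_\rho<G_0<G_{-1}<F_\rho.$$

At $F_\rho$, mass $1/16$ fails out of $5/16$. The limits are $q_{-1}=q_0=9/20$ and $q_\rho=13/20$, so $\operatorname{Cov}(Z,q_Z)\to(1+3\rho)/80>0$.

Fix $w<\rho^2/2$ small enough that $v_1(b_1)>0>v_1(b_2)$.

*Step 2: a bound that does not depend on the range of the noise.* Let $W_1$ be a standard normal variable conditioned on $[-L,L]$ and rescaled to variance $\sigma^2$, where $L\ge1$. Its law is symmetric and log-concave, its upper endpoint is at least $\sigma L$, and its eighth moment is bounded uniformly in $L$.

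We claim that in the base model

$$\|u(\beta,t)\|_2\le K_0\|h\|_2\qquad(\beta\in\mathcal B,\ t\le\tau_\beta),\tag{21}$$

with $K_0$ independent of $L$ and $p$. All constants in this step have that property.

First we bound the pooled hazard from below. Write $e(\beta)=e(b)+N$, where $N=-\theta'W$ is independent of $e(b)$. We have $\operatorname{Var}N\le4\sigma^2\le1$ and $e(b)\le11$. Also $P\{e(b)\ge6\}\ge P(Y^*\ge8)>0$.

Suppose that $11\le s<\tau_\beta$, so that $\theta\ne0$. By (F4), symmetry and Chebyshev's inequality, for $x\ge0$ with $P(N>x)>0$,

$$P(N>x+2\mid N>x)\le P(N>2\mid N>0)\le1/4.$$

Conditioning on $e(\beta)>s$ can only increase the probability that $e(b)\ge6$, because $P(N>s-x)$ increases in $x$. On the event $\{e(b)\ge6,\ N\le s-e(b)+2\}$ we have

$$s+h'X=s+(b-1)Z-N\ge6-2-3=1,$$

so the hazard there equals $w$. Thus $\lambda_\beta(s)\ge\frac34wP(Y^*\ge8)$. It follows that, for all $s\le t\le\tau_\beta$,

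$$m(s):=\int_s^t\frac{S_\beta(x)}{S_\beta(s)}\,dx\le K(1+|s|).\tag{22}$$

Next, (12) and (13) give

$$u(\beta,t)=-\int_{-\infty}^tm(s)\,y_\beta(s)\operatorname{Cov}\{X,\lambda(s+h'X)\mid e>s\}\,ds.$$

For a unit vector $x$, the Cauchy–Schwarz inequality yields

$$y_\beta(s)\,|\operatorname{Cov}\{x'X,\lambda(s+h'X)\mid e>s\}|\le\sigma\left[E\{\lambda(s+h'X)-\lambda(s)\}^2\right]^{1/2}.$$

The hazard is Lipschitz, and it is constant on each side of $[-1,1]$. So the difference on the right is at most $K|h'X|I(|h'X|\ge|s|-1)$ in absolute value.

Independence and symmetry of the $W_j$ give $E(h'X)^8\le K\|h\|_2^8$. Since $\|h\|_2\le3$, the right side is at most $K\|h\|_2(1+|s|)^{-3}$. Integrating against (22) proves (21).

*Step 3: adding early failures.* Mark the quantities of the base model with a superscript $\circ$. Choose $\omega>0$ with $\omega(\sigma^2+K_0)\le\eta\sigma^2$. In particular, $\omega\le\eta$.

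In the new model, the error has the base law with probability $\omega$. Otherwise it has density $\varphi_1(\cdot+4B+5)$, where $B=B(L)\ge1$ bounds the covariates.

The early component is never censored. For every $\beta\in\mathcal B$, its residuals lie below all residuals of the base component. It therefore leaves the imputations of the base component unchanged. Whenever $t\le\tau_\beta$ and $y_\beta(t)\le\omega/2$, we obtain exactly

$$u(\beta,t)=-(1-\omega)\sigma^2h+\omega u^\circ(\beta,t),\qquad S_b(\tau_b)v_1(b)=\omega S_b^\circ(\tau_b)v_1^\circ(b).\tag{23}$$

By (21), $\|u(\beta,t)+\sigma^2h\|_2\le\eta\sigma^2\|h\|_2$. This gives Condition 4, and gives (b) after the rescaling in Step 5.

By (23), the maximum in (10) does not depend on $L$ or on the location of the early component. We can therefore choose $L$ last, large enough that (10) holds.

The error density $f$ is smooth, vanishes far to the left, and has an exponential right tail. The inequality $f'^2\le2\|f''\|_\infty f$ bounds its Fisher information on compact sets, and the tail contributes a finite amount. Also $P(\delta=0)\le\omega$, $\tau_{\beta_0}=10$, and $y_{\beta_0}(10-s)\ge cs$ for $0<s\le1$. Conditions 1–3 follow.

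Propositions 2 and 3 now apply with a common constant $A\ge1$. In the regime of Proposition 3, $\|\hat\beta\|_1\le2\rho+O(1/n)\le\eta$.

*Step 4: the information matrix.* Let $G$ be the survival function of $C$, and put $Q(t)=\int_t^\infty S$. Since $(f'/f+\lambda)f=\lambda'S$, the matrix (23) of LDZ is

$$\tilde\Omega=\int\Sigma_n(t)Q(t)\lambda'(t)\,dt,\qquad \Sigma_n=\Gamma_2-\Gamma_1\Gamma_1'/\Gamma_0,\qquad \Gamma_l(t)=\mathbb P_nG(t+Z)X^{\otimes l},$$

with $\Sigma_n=0$ where $\Gamma_0=0$. The integrand vanishes outside a fixed bounded interval.

As $Z$ takes three values, Hoeffding's inequality shows that each entry of $\Gamma_l(t)$ is within $O_p(a)$ of its mean, uniformly over entries and over $t$. The entries of $\Sigma_n$ are Lipschitz functions of these on the set $\|\Gamma_1\|_\infty\le B\Gamma_0$. Thus $\tilde\Omega$ is within $O_p(a)$ of its population version $\Omega=\int\Sigma Q\lambda'$, uniformly over entries.

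By independence, $\Sigma(t)$ is diagonal. Its diagonal entries $\min_xE\{G(t+Z)(X_j-x)^2\}$ are nonincreasing in $t$, and equal $\sigma^2$ on the support of the early component. Integration by parts gives

$$\Omega_{jj}=\int\lambda\,d(-\Sigma_{jj}Q)\ge\int\Sigma_{jj}f\ge(1-\omega)\sigma^2.$$

The constants $\delta_2$ and $\theta_{1,2}$ involve only submatrices of bounded size. Hence $\delta_2\ge(1-\eta)\sigma^2-o_p(1)$ and $\theta_{1,2}=o_p(1)$.

*Step 5: normalization.* Divide all covariates by $\sigma$, and multiply $Y$ and $C$ by $\sigma/(3A)$. All coefficient vectors are multiplied by the same constant. The function $U$ is divided by $3A$, and $\tilde\Omega$ is divided by $\sigma^2$. This gives (a)–(c).

Tuning $\gamma$ in the new model corresponds to tuning $3A\gamma$ in the old one. So (d) holds with the constant $1/3$ in (9), after adjusting $c$ and $K$. □

### A.8: Proof of Corollary 1

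The assumption $p\ge n^{1/8}$ gives $\log(np)\le9\log p$. The assumption $\log p=o(n/\log^2n)$ gives $\gamma=o(n/\log n)$. Thus Proposition 4(d) applies.

For (i), we always have $n/\gamma\le\sqrt{8n/\log n}$. When $p\le n$, we also have $n/\gamma\ge\sqrt{n/\{(1+\alpha)\log n\}}$. Both assertions follow with $k=1$.

For (ii), we have $n/\gamma\le\sqrt p$ and $n/\gamma\to\infty$. If $k$ is at most a sufficiently small multiple of $\log p$, then $e^{Kk}n/\gamma\le p$. If $k$ is at least a sufficiently large multiple of $\log p$, then $ce^{ck}n/\gamma\ge p$. □
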